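# A Short Proof of the Cut-off Phenomenon in Location Based Random Access Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits a random access game of Inaltekin, Chiang and Poor. Selfish nodes lie at independent, identically distributed distances from a sink, each node knows only its own distance, and the closest transmitter succeeds. The main theorem for this game says that the best response to arbitrary opponent strategies is to transmit exactly below a cut-off distance. Firstly, this theorem is proved in a few lines, for every atomless distance distribution, by identifying the cut-off as a quantile of the distance of the nearest transmitting opponent. Secondly, the equilibrium conditions of all nodes are reduced to conditions on a single curve. Under the original convention that an indifferent node backs off, this shows that the game has exactly one Nash equilibrium, and gives it in closed form for arbitrary positive costs. Finally, the known necessary and sufficient equilibrium conditions are recovered as corollaries, with one endpoint convention corrected.

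## Categories and Subject Descriptors

C.2 [**Computer-Communication Networks**]: Network Architecture and Design—*Wireless communication*

## 1. INTRODUCTION

### 1.1 Background and Motivation

A wireless node that cannot locate its competitors must decide whether to transmit on the basis of its own position. In principle, its decision could depend on this position in a complicated way. Inaltekin, Chiang and Poor [1] showed that it does not when the sink captures the strongest packet. Whatever the other nodes do, a selfish node transmits up to a critical distance and is silent beyond it. This *cut-off theorem* is Theorem 1 of [1], and the equilibrium conditions in Theorems 2–5 of [1] are built on it.

The proof in [1] treats the opponents one at a time. It factors the packet success probability and uses three preliminary properties to establish its initial value, monotonicity and continuity. A case analysis follows, with two arguments based on the intermediate value theorem and a first hitting time.

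We replace all the opponents by one random variable, the distance of the nearest one that transmits. The failure probability is the distribution function of this variable. The three preliminary properties then reduce to the remark that the variable has no finite atom, and the cut-off is one of its quantiles. This gives the whole theorem, boundary cases included, without the factorization or any estimate from absolute continuity. Independence among the opponents is not used either.

The equilibrium analysis can be shortened too. For independent distances with a common atomless distribution, a profile of cut-off strategies is an equilibrium exactly when each node transmits on a prescribed superlevel set of one common curve. This leads to a triangular system, which is solved by dividing consecutive equations. The one computation yields Theorems 2–5 of [1], the last with a correction at a single endpoint (Remark 1). It also yields a formula for the equilibrium with unequal costs, and its uniqueness under the tie-breaking rule of [1]. Neither is stated in [1]. Our proofs use only elementary facts about distribution functions, and no result of [1].

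### 1.2 Related Work

Threshold strategies are a recurring finding in random access games. Inaltekin and Wicker [2] obtain a cut-off when the private information is the cost of a collision. Ngo and Krishnamurthy [3] study multipacket reception with private channel states. They prove that threshold policies are optimal if the success probability is monotone in the channel state, and that a threshold equilibrium exists. The authors of [1] later studied multipacket reception channels, including a version with incomplete information [4]. In economics, Athey [5] develops the general connection between single crossing and monotone strategies. Espín-Sánchez, Parra and Wang [6] study entry games with private information, obtaining equilibria ordered by the strength of the players and sufficient conditions for uniqueness. These accounts of [2], [3], [4] and [6] rely on their abstracts. The only earlier proof of the full cut-off theorem that we know is the one in [1].

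Several ingredients below are borrowed. Summarizing the competition by the best rival is standard in auction theory [7]. The quantile rule is of the same kind as the critical fractile rule of inventory theory [8]. The step from a monotone payoff to a threshold is common to [1], [3] and [5]. Finally, the proofs of Theorems 4 and 5 of [1] already observe that two nodes have equal success probabilities below both of their cut-offs, and that cut-offs are ordered by cost. Our contribution is the shorter route through these ideas, and the explicit solution to which it leads.

## 2. NETWORK MODEL AND NODE STRATEGIES

### 2.1 Network Model

There are $n\ge 2$ nodes in a disk of radius $R$ with a sink at its center. (A lone node would always transmit.) Their distances $D_1,\dots,D_n$ to the sink are independent, with a commonly known distribution $\mu$ on $[0,R]$. Node $i$ observes only $D_i$.

We assume throughout that $\mu$ has no atoms. This is weaker than the assumption $\mu\ll\lambda$ of [1], where $\lambda$ is Lebesgue measure. The tail function

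$$S(d)=\mu((d,R])$$

is then continuous and non-increasing, with $S(0)=1$ and $S(R)=0$.

A transmission succeeds if its sender is closer to the sink than every other transmitter. Node $i$ gains $1$ from a success, loses $c_i\in(0,\infty)$ from a failure, and receives $0$ if it backs off. We write

$$p_i=\frac{c_i}{1+c_i}\in(0,1)$$

for the success probability at which it breaks even.

### 2.2 Node Strategies

DEFINITION 1. *A strategy of node $i$ is a measurable set $T_i\subseteq[0,R]$ of distances at which it transmits. It is a cut-off strategy, with cut-off $t_i\in[0,R]\cup\{\infty\}$, if*

$$T_i=\{d\in[0,R]: d<t_i\}.$$

*A cut-off profile is a profile $(T_1,\dots,T_n)$ of cut-off strategies.*

Thus $t_i=\infty$ means that node $i$ always transmits. For a function $h$ on $[0,R]$, we abbreviate $\{d\in[0,R]:h(d)>a\}$ to $\{h>a\}$.

## 3. BEST RESPONSE STRATEGIES AND NASH EQUILIBRIA

### 3.1 Packet Success Probability and the Nearest Opponent

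Fix a node $i$ and arbitrary strategies of the other nodes. The distance of its nearest transmitting opponent is

$$M_i=\min\{D_j: j\ne i,\ D_j\in T_j\},$$

with $\min\emptyset=\infty$. If node $i$ transmits from distance $d\in[0,R]$, it succeeds with probability $g_i(d)=\mathbb P\{M_i>d\}$. Its expected utility is therefore

$$U_i(d)=(1+c_i)g_i(d)-c_i=1-(1+c_i)\,\mathbb P\{M_i\le d\}. \tag{1}$$

PROPERTY 1. *The functions $g_i$ and $U_i$ are non-increasing and continuous, and equal $1$ at $d=0$.*

PROOF. The distribution function $\mathbb P\{M_i\le d\}$ is non-decreasing, and its jump at any finite $d$ is

$$\mathbb P\{M_i=d\}\le\sum_{j\ne i}\mathbb P\{D_j=d\}=0.$$

So it is continuous and, since $M_i\ge0$, it vanishes at $0$. □

### 3.2 Best Response Strategies

As in [1], a node backs off when it is indifferent.

DEFINITION 2. *The best response of node $i$ is the strategy $\mathcal B_i=\{U_i>0\}=\{g_i>p_i\}$. Its critical distance is $d_i^*=\sup\mathcal B_i$.*

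We now prove the cut-off theorem. The four items in the statement make up Theorem 1 of [1].

THEOREM 1. *For arbitrary strategies of the other nodes, let*

$$q_i=\inf\Big\{d\in[0,R]:\ \mathbb P\{M_i\le d\}\ge\frac1{1+c_i}\Big\},$$

*with $\inf\emptyset=\infty$. Then $\mathcal B_i$ is the cut-off strategy with cut-off $q_i>0$, and $U_i(q_i)=0$ if $q_i$ is finite. In particular:*

- *$d_i^*>0$.*
- *$U_i(R)>0$ implies $d_i^*=R$ and $\mathcal B_i=[0,R]$.*
- *$U_i(R)=0$ and $d_i^*=R$ together imply $\mathcal B_i=[0,R)$.*
- *$d_i^*<R$ implies $U_i(d_i^*)=0$ and $\mathcal B_i=[0,d_i^*)$.*

PROOF. By (1), the set defining $q_i$ is $\{U_i\le0\}$, the complement of $\mathcal B_i$. By Property 1, this set is closed, is upward closed in $[0,R]$, and omits $0$. So it is either empty or equal to $[q_i,R]$ with $q_i>0$. In the latter case, $U_i(q_i)\le0$ is a limit of positive values from the left, and hence is $0$.

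It follows that $d_i^*=\min(q_i,R)>0$. The last three items are the cases $q_i=\infty$, $q_i=R$ and $q_i<R$. □

### 3.3 The Nash Equilibrium Strategy Profile

DEFINITION 3. *A profile is a Nash equilibrium if $T_i=\mathcal B_i$ for every $i$.*

By Theorem 1, every equilibrium is a cut-off profile. In a cut-off profile, node $j$ defeats a packet sent from distance $d$ exactly when $D_j\le d$ and $D_j<t_j$. The distances are independent and atomless, so

$$g_i(d)=\prod_{j\ne i}S(\min(d,t_j)). \tag{2}$$

The next property replaces these $n$ curves by one.

PROPERTY 2. *In a cut-off profile, let $m$ be a node with the largest cut-off, and put $G=g_m$. Then $g_i(d)=G(d)$ for all $d\in[0,R]$ with $d\le t_i$. The profile is a Nash equilibrium if and only if*

$$T_i=\{G>p_i\}\quad\text{for every } i. \tag{3}$$

PROOF. For $i\neq m$, the products (2) for $g_i$ and $g_m$ differ in one factor, which is $S(\min(d,t_m))$ in the first and $S(\min(d,t_i))$ in the second. Both factors equal $S(d)$ when $d\le t_i$.

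For a non-increasing function $h$, the equality $T_i=\{h>p_i\}$ means that $h>p_i$ on $T_i$ and, if $t_i$ is finite, that $h(t_i)\le p_i$. This involves only distances $d\le t_i$. Hence it holds for $h=g_i$ if and only if it holds for $h=G$. □

From now on, label the nodes so that $c_1\ge\dots\ge c_n$. Put $x_0=p_0=1$ and

$$x_k=\prod_{j=1}^{k}\Big(\frac{p_j}{p_{j-1}}\Big)^{\frac1{n-j}},\qquad 1\le k<n. \tag{4}$$

Then $1>x_1\ge\dots\ge x_{n-1}>0$. These numbers form the only non-negative solution of the system

$$x_1\cdots x_{k-1}\,x_k^{\,n-k}=p_k,\qquad 1\le k<n. \tag{5}$$

Indeed, any such solution is positive, and dividing consecutive equations turns (5) into the equivalent system $(x_k/x_{k-1})^{n-k}=p_k/p_{k-1}$.

THEOREM 2. *With indifferent nodes backing off, the game of Section 2 has exactly one Nash equilibrium. It is*

$$T_k^*=\{S>x_k\}\quad(1\le k<n),\qquad 
T_n^*=\begin{cases}T_{n-1}^*&\text{if } c_n=c_{n-1},\\ [0,R]&\text{if } c_n<c_{n-1}.\end{cases} \tag{6}$$

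PROOF. Call a cut-off profile *balanced* if $t_1\le\dots\le t_n$, the cut-off $t_{n-1}$ is finite, and $G=g_n$ satisfies $G(t_k)=p_k$ for all $k<n$. Under the first two conditions, (2) gives

$$G(t_k)=S(t_1)\cdots S(t_{k-1})\,S(t_k)^{n-k}.$$

By (5), the third condition is then equivalent to

$$S(t_k)=x_k\quad\text{for all }k<n. \tag{7}$$

In particular, the profile (6) is balanced, because $S$ falls continuously from $1$ to $0$.

Every equilibrium is also balanced. Its cut-offs are ordered, by (3) and $p_1\ge\dots\ge p_n$. If $t_{n-1}$ were infinite, node $n$ would transmit at $R$ although $g_n(R)\le S(R)=0$. Finally, $G(t_k)=g_k(t_k)=p_k$ for $k<n$, by Property 2 and Theorem 1.

It remains to test (3) on a balanced profile. By (2), (7) and (5),

$$G(d)=\prod_{j=1}^{n-1}\max(S(d),x_j),\qquad p_k=\prod_{j=1}^{n-1}\max(x_k,x_j)\quad(k<n).$$

If $S(d)\le x_k$, no factor of the first product exceeds the corresponding factor of the second. If $S(d)>x_k$, none is smaller and the $k$th is larger. Hence $\{G>p_k\}=T_k^*$ for $k<n$. This also covers node $n$ when $c_n=c_{n-1}$. When $c_n<c_{n-1}$, we have $G\ge x_1\cdots x_{n-1}=p_{n-1}>p_n$ everywhere, so again $\{G>p_n\}=T_n^*$. Thus a balanced profile satisfies (3) exactly when it is the profile (6). □

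The necessary conditions in Theorems 2, 3 and 4 of [1] can now be read off, in that order.

COROLLARY 1. *At the Nash equilibrium:*

- *At most one node has $d_i^*=R$.*
- *A node with $d_i^*<R$ has $g_i(d_i^*)=p_i$, and a node with $d_i^*=R$ has $g_i(R)>p_i$.*
- *Nodes with equal costs have equal strategies.*

PROOF. For $k<n$ we have $S(t_k)=x_k>0$, so $d_k^*=t_k<R$. By (6), $d_n^*=R$ occurs only when $\mathcal B_n=[0,R]$, and then $g_n(R)>p_n$. The equality in the second item is part of Theorem 1. The third item follows from (6), since $c_k=c_{k-1}$ gives $x_k=x_{k-1}$ for $2\le k<n$. □

The sufficient conditions in Theorem 5 of [1] follow as well.

COROLLARY 2. *Suppose that $\lambda\ll\mu$. Consider a cut-off profile in which nodes of equal cost have equal cut-offs. It is a Nash equilibrium in each of the following cases.*

1. *$c_n=c_{n-1}$, and every node $i$ has $t_i\le R$ and $g_i(t_i)=p_i$.*
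2. *$c_n<c_{n-1}$, node $n$ always transmits, and every node $i<n$ has $t_i\le R$ and $g_i(t_i)=p_i$.*

PROOF. Property 2 gives $G(t_k)=p_k$ for $k<n$. Since $G$ is non-increasing, a strictly larger cost among these nodes forces a strictly smaller cut-off. Equal costs have equal cut-offs, and $t_n$ is $t_{n-1}$ or $\infty$. So the profile is balanced and satisfies (7). As $\lambda\ll\mu$, the function $S$ is strictly decreasing. Hence $T_k=\{S>x_k\}$ for $k<n$, and the profile is (6). □

REMARK 1. In the second case, [1] assigns node $n$ the cut-off $R$. Read literally, its Definition 5 would make this node back off at the single point $d=R$, where transmitting is strictly better. The proof in [1] shows that the best response is all of $[0,R]$, and Corollary 2 is stated accordingly. No success probability is affected, since $\mu(\{R\})=0$.

### 3.4 Example: Uniformly Distributed Nodes with Arbitrary Costs

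For nodes placed uniformly in the disk, $S(d)=1-(d/R)^2$. Theorem 2 gives

$$d_k^*=R\sqrt{1-x_k},\qquad k<n.$$

If all costs equal $c$, every $x_k$ equals $(c/(1+c))^{1/(n-1)}$, and we recover equation (6) of [1].

For unequal costs, take $n=3$ and $(c_1,c_2,c_3)=(1,\tfrac12,\tfrac14)$. Then $(p_1,p_2,p_3)=(\tfrac12,\tfrac13,\tfrac15)$, so $x_1=1/\sqrt2$ and $x_2=\sqrt2/3$. Nodes 1 and 2 stop transmitting at about $0.541R$ and $0.727R$. Beyond the second distance, the success probability of node 3 stays at $\tfrac13>p_3$, so it always transmits.

## 4. EXTENSIONS AND FUTURE WORK

The proof of Theorem 1 uses only that $M_i$ is independent of $D_i$ and has no finite atom. It therefore applies unchanged when the opponents' distances are dependent or differently distributed, provided that each is atomless and that they are jointly independent of $D_i$.

Theorem 2 needs more. The cancellation in Property 2 relies on a common distance distribution, and we do not solve the game with different distributions. Uniqueness also depends on the tie-breaking rule. To see this, take two nodes with the same break-even probability $p$, and let $T_1=\{S>p\}$ and $T_2=[0,R]$. Then $g_1=S$ and $g_2=\max(S,p)$, so neither node can gain by deviating. Definition 3 excludes this profile only because node 2 transmits while indifferent. Extending the single-curve argument to other tie-breaking rules and to multipacket reception is a natural next step.

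## 5. CONCLUSIONS

The cut-off theorem of [1] follows from one observation: the failure probability of a node is the distribution function of the distance of its nearest transmitting opponent. When distances are atomless, this function is continuous, and the cut-off is its $1/(1+c_i)$-quantile. When distances are also independent and identically distributed, and indifferent nodes back off, a single curve determines the behavior of all nodes. This gives the unique Nash equilibrium in closed form, and the equilibrium conditions of [1] follow from it.
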